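\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Edge Resource Rental with a Spare Contract: Bounded Regret for Adversarially Learnable Policy Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Application Service Provider (ASP) that rents computation at edge sites must learn the demand while respecting a budget in each of $T$ time slots. Against a benchmark with the same budget, its worst-case regret generally grows at least like $\sqrt T$. We study an ASP that may spend slightly more than the benchmark. When prices and budgets are integers, the price of one spare contract suffices for our results. Utilities are bounded, additive across sites and nondecreasing in the rented amount, and they are observed only up to the rented level. We propose an algorithm, SPARE, whose regret against any finite class $\Pi$ of rental policies is bounded independently of $T$, even for adversarial contexts and demands. With $N$ sites, unit prices and $m+k$ rentals against the benchmark's $m$, where $1\le k\le m$, the bound is $O((N+m^2)k^{-1}\log|\Pi|)$. For $N\ge24m$ this is optimal up to a factor $\log N$. More generally, every policy class that admits sublinear regret against adversarial utilities without the spare contract admits bounded expected regret with it. For stochastic demand, linear utility and any demand class meeting two closure conditions, a regret exponent $\beta\in[1/2,1)$ improves to $2-1/\beta$. These general constructions need not be computationally efficient. For $\alpha$-H\"older demand in $D$ dimensions with known $\alpha\le1$, a polynomial-time algorithm attains the optimal exponent $D/(\alpha+D)$. Without spare budget the exponent is at least $(\alpha+D)/(2\alpha+D)$, even if all demands are observed.
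\end{abstract}

\section{Introduction}
Shared edge platforms let an Application Service Provider (ASP) place its service near users by signing short rental contracts. The value of a contract depends on local demand, and the ASP sees this demand only where it rents. Chen and Xu \cite{chenxu} formulated the resulting edge resource rental (ERR) problem as a contextual combinatorial bandit. In each time slot the ASP chooses where to rent and how much, subject to a budget $B$. For demand that is $\alpha$-H\"older in a $D$-dimensional context, they give a regret bound of $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$ against an Oracle that knows the expected demand.

Better algorithms can lower this exponent only to $(\alpha+D)/(2\alpha+D)$, and even choosing between two fixed rental plans costs order $\sqrt T$. These limits assume that the ASP and the Oracle have exactly the same budget. The budget, however, is a quantity that the ASP can change. This leads to a different question: \emph{how much extra budget makes up for not knowing the demand?}

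We show that one contract removes the dependence on the horizon for every adversarially learnable policy class, however large $B$ is. This would be unremarkable if the extra contract always earned a fixed amount. We make no such assumption, and its earnings may be arbitrarily small while the Oracle's are large. The reason it helps is that the ASP can fall behind a benchmark only by leaving utility uncollected. A suitably randomized spare contract both measures this utility and collects a fraction of it, and the fraction can be made to pay for the measurement error in every slot.

Throughout, utilities are bounded, additive across sites and nondecreasing in the rented level. We obtain the following results.\\
1) We design SPARE (Spare-budget Policy Aggregation for REntal), which handles arbitrary time-varying menus and adversarial utilities. Its regret against a policy with prior weight $\nu$ is at most a fixed multiple of $1+\log(1/\nu)$, at all times and with exponential tails (Theorem~\ref{thm:main}). For unit prices the multiple is of order $(N+m^2)/k$, where $N$ is the number of sites, $m$ the benchmark's number of rentals and $k\le m$ the number of spare ones.\\
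2) We prove a dichotomy for arbitrary policy classes under adversarial utilities. Either every algorithm with budget $B$ has linear regret, or a spare contract gives bounded expected regret (Theorem~\ref{thm:dich}). For stochastic demand and linear utility, a spare contract turns regret $T^\beta$ into $\tilde O(T^{2-1/\beta})$, for $1/2\le\beta<1$. This holds for every demand class that contains the constant $1$ and is closed under shrinking toward $1/2$ (Theorem~\ref{thm:law}). Neither result asserts computational efficiency.\\
3) For H\"older demand with known smoothness, we give a polynomial-time algorithm with regret $\tilde O(mT(N/(kT))^{\alpha/(\alpha+D)})$ against the exact knapsack optimum (Theorem~\ref{thm:holder}). If capacities can bind, the H\"older condition is imposed on each layer of capacity.\\
4) For unit prices and $N\ge24m$, we show that the bound in 1) is optimal up to a factor $\log N$. The bound in 3) is optimal up to logarithms once $k\ge m(N/(mT))^{\alpha/(2\alpha+D)}$ (Theorem~\ref{thm:lower}).

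Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:spare} develops SPARE and its consequences. Section~\ref{sec:ext} treats H\"older demand, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
The ERR model and its knapsack subproblem come from \cite{chenxu}, which builds on the contextual combinatorial bandit of \cite{chenxulu}. Discretization with confidence bounds improves the regret of such methods \cite{nika}, and the exponent $(\alpha+D)/(2\alpha+D)$ is the classical one for bandits with covariates \cite{perchet}. For general policy or function classes, guarantees of order $\sqrt T$ go back to EXP4 \cite{auer} and its version for slates \cite{kale}. Qin and Zhang \cite{qin} recently gave an efficient semi-bandit algorithm with general function approximation. Marinov and Zimmert \cite{marinov} proved that the optimal guarantees for nested policy classes cannot all hold at once. In all these works the learner and the benchmark have the same feasible set. Our bounds change that comparison, so they do not contradict the known lower bounds.

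Giving an algorithm more resources than its benchmark is classical in online algorithms \cite{sleator,kalyan} and in auctions \cite{bulow}. In online learning, Orton and Falck \cite{orton} improve the regret exponent by letting the learner keep the best of several arms. In a similar model, Bhaskara et al.\ \cite{bhaskara} obtain horizon-free regret under full information, and logarithmic or constant regret for stochastic bandits. These two papers credit the learner with the best chosen arm, whereas we credit the sum, so our theorems do not imply theirs. The closest work is that of Moran et al.\ \cite{moran} on online classification with lists of labels. They characterize learnability by a tree dimension and show that longer lists can even give negative regret. In their setting one label is correct and it is always revealed. Here many sites have utility at once, contracts have prices and levels, and nothing is revealed about what was not rented.

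Several of our tools are borrowed. SPARE uses exponential weights with a fixed learning rate \cite{lw,vovk}. Its estimator is a variant of the logarithmic estimator of Audibert and Bubeck \cite{audibert}. It samples by dependent rounding \cite{srinivasan}, which was used for semi-bandits in \cite{sankararaman}. Definition~\ref{def:dim} adapts the dimensions of \cite{littlestone,moran} to a budget. Covering a class by experts that make a few corrections is the method of \cite{bendavid,rakhlin}. The exponent $D/(\alpha+D)$ is familiar from prediction under logarithmic loss \cite{bilodeau}, and our lower bounds use the change-of-measure method of \cite{auer}.

\section{System Model}\label{sec:model}
\subsection{Edge Sites and Resource Rental}
There are $N$ sites, each offering rental levels $0,1,\dots,J$. At the start of slot $t$ the ASP sees side information $z^t$, which includes the contexts of the sites and their prices
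\[
w^t_n(0)=0,\qquad 0<w^{\min}\le w^t_n(1)\le\dots\le w^t_n(J)\le w^{\max}.
\]
A decision $\g\in\{0,\dots,J\}^N$ costs $w^t(\g)=\sum_nw^t_n(g_n)$. It is \emph{feasible} if $w^t(\g)\le B$. To exclude trivial cases, let $w^{\min}\le B\le Nw^{\max}$. A feasible decision rents at most $m=B/w^{\min}$ sites.

\subsection{ASP Utility Function}
The utility of site $n$ in slot $t$ is a nondecreasing function $u^t_n:\{0,\dots,J\}\to[0,1]$ with $u^t_n(0)=0$. We write $U^t(\g)=\sum_nu^t_n(g_n)$. The environment may choose $z^t$ and $u^t$ using the whole past, but not the ASP's random choices in slot $t$. After taking decision $\f^t$, the ASP observes $u^t_n(j)$ for $j\le f^t_n$.

The \emph{stochastic model} is the special case
\begin{equation}\label{eq:utility}
u^t_n(j)=\Delta^t_n(j)\min\{\lambda^t_n,c_n(j)\},
\end{equation}
which is the utility of \cite{chenxu} after normalization, for nonnegative delay reductions. The delay reduction $\Delta^t_n(j)$ is part of $z^t$, and the capacity $c_n(j)$ is known. Both lie in $[0,1]$, vanish at $j=0$ and are nondecreasing in $j$. Given the past and $z^t$, the law of the demand $\lambda^t_n\in[0,1]$ depends only on $n$ and its context $x^t_n\in\mathcal X$. Its mean is $\mu_n(x^t_n)$. Demands at different sites may be dependent. The ASP observes the served demand $\min\{\lambda^t_n,c_n(f^t_n)\}$. We call the utility \emph{linear} if $c_n(j)=1$ for all $j\ge1$.

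\subsection{Problem Formulation}
Benchmarks always take feasible decisions. The ASP has a spare budget $b\in(0,B]$.

\begin{definition}[Spare budget]
An algorithm is \emph{$b$-augmented} if, in every slot, its expected cost given the past and $z^t$ is at most $B+b$, and its actual cost is less than $B+b+w^{\max}$.
\end{definition}

If the prices and $B$ are integers, a $1$-augmented algorithm never spends more than $B+w^{\max}$. This is the meaning of \emph{one spare contract}. For real prices, any hard budget above $B+w^{\max}$ allows some $b>0$. We put
\[
k=\frac b{w^{\min}},\qquad \Gamma=\frac{\max\{Nw^{\max},\,mB\}}{b}.
\]
In the \emph{unit model}, $J=1$, all prices equal $1$ and $B=m$ is an integer. There $\Gamma=\max\{N,m^2\}/k$, and for integer $k$ a $k$-augmented algorithm rents at most $m+k$ sites in every slot.

\section{Edge Resource Rental with a Spare Contract}\label{sec:spare}
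\subsection{Benchmark Policies and Regret}
A \emph{policy} $\pi$ recommends a feasible decision $\pi^t$ in each slot. It may use $z^t$ and anything the algorithm has seen or drawn in earlier slots. The regret against $\pi$ and the ASP's uncollected utility are
\[
R_T(\pi)=\sum_{t=1}^T\big(U^t(\pi^t)-U^t(\f^t)\big),\qquad \Psi_T=\sum_{t=1}^T\ell^t(\f^t),
\]
where $\ell^t(\g)=\sum_n(u^t_n(J)-u^t_n(g_n))$. In the stochastic model, the \emph{Oracle} takes in each slot the feasible decision of largest expected utility. We write $R(T)$ for the regret against it.

\subsection{The SPARE Algorithm}
A simple scheme shows why bounded regret is plausible. Upgrading one uniformly random site to level $J$ removes a $1/N$ fraction of the uncollected utility. It also reveals what every policy leaves uncollected at that site. Weighted majority \cite{lw} on these observations is within a factor $1+1/N$ of the best policy, up to an additive term. The two factors cancel, and the regret against a finite class $\Pi$ is $O(N^2\log|\Pi|)$.

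To obtain the right dependence on $N$, $m$ and $k$, SPARE learns from all its rentals and divides the spare budget in two. One half is spread over all sites. The other half goes to contracts on which the policies disagree. The parameters are
\[
\gamma=\frac b{2Nw^{\max}},\qquad \epsilon=\frac b{2B},\qquad \eta=\frac1{12\Gamma}.
\]
They do not depend on $T$ or on the policies, and they satisfy
\begin{equation}\label{eq:par}
6\eta\le\gamma\le\tfrac12,\qquad 6\eta m\le\epsilon\le\tfrac12 .
\end{equation}

\begin{algorithm}[tb]
\caption{Spare-budget Policy Aggregation for Rental (SPARE)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: a prior $\nu$ on a countable set of policies. Set $W(\pi)=\nu(\pi)$.
\For{$t=1,2,\dots$}
\State Observe $z^t$. Let $P$ be the law of $\pi^t$ when $\pi$ is drawn proportionally to $W$.
\State For all $n$ and $j\ge1$, let $p_{nj}=P\{\g:g_n\ge j\}$ and $q_{nj}=p_{nj}+(1-p_{nj})(\gamma+\epsilon p_{nj})$.
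\State Draw $\f^t$ by Lemma~\ref{lem:round}, with $\Pr\{f^t_n\ge j\}=q_{nj}$, and rent it.
\State With $a_{nj}=e^{-\eta u^t_n(j-1)}-e^{-\eta u^t_n(j)}$, let
\[
Z_n(i)=1-\sum_{1\le j\le\min\{i,f^t_n\}}\frac{a_{nj}}{q_{nj}},\qquad Z^t(\g)=\prod_nZ_n(g_n).
\]
\State Update $W(\pi)\gets W(\pi)/Z^t(\pi^t)$ for every $\pi$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the procedure. The map $p\mapsto p+(1-p)(\gamma+\epsilon p)$ is nondecreasing from $[0,1]$ to $[\gamma,1]$, so the $q_{nj}$ are valid tail probabilities. Since $\sum_ja_{nj}\le\eta$, every $Z_n(i)$ lies in $[5/6,1]$. Only observed utilities enter the update. The sampling step uses the following form of dependent rounding.

\begin{lemma}[Rounding]\label{lem:round}
Suppose each site is given a distribution over its levels, with total expected cost $\bar w$. One can draw $\f$ with these marginals in polynomial time so that $w^t(\f)<\bar w+w^{\max}$ and
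\[
\E\prod_n\varphi_n(f_n)\le\prod_n\E\varphi_n(f_n)
\]
whenever the functions $\varphi_n\ge0$ are all nondecreasing or all nonincreasing.
\end{lemma}
\begin{proof}
Suppose two sites $n,n'$ have nondegenerate distributions. Choose levels $i<j$ and $i'<j'$ in their supports. Choose $v,v'\ge0$, not both zero, with
\[
v\,(w^t_n(j)-w^t_n(i))=v'\,(w^t_{n'}(j')-w^t_{n'}(i')).
\]
Move mass $vs$ from $i$ to $j$ at site $n$, and mass $v's$ from $j'$ to $i'$ at site $n'$. Here $s$ is random with mean zero, and takes the two extreme values that keep all masses nonnegative. The total expected cost is unchanged, the marginals are preserved on average, and some support shrinks. The product $\prod_n\E\varphi_n$ is a quadratic in $s$ with nonpositive leading coefficient, so it does not increase on average.

After at most $NJ$ steps, at most one site is nondegenerate. Sample that site. Its expected price is positive, so sampling raises the cost by less than $w^{\max}$.
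\end{proof}

Because $q_{nj}\le(1+\epsilon)p_{nj}+\gamma$, the expected cost of SPARE is at most $(1+\epsilon)B+\gamma Nw^{\max}=B+b$. Hence SPARE is $b$-augmented.

\subsection{Performance Analysis}
The next lemma shows that the ASP's utility in a slot pays for the growth of the total weight in that slot. No additive error is left to accumulate.

\begin{lemma}[One slot]\label{lem:step}
Condition on the past, $z^t$ and $u^t$. There is a number $\Theta^t>0$, determined by these, such that
\begin{align}
\E\,Z^t(\g)&\le e^{-\eta U^t(\g)}\quad\text{for every }\g,\label{eq:s1}\\
\E\,e^{-\eta U^t(\f^t)+\eta^2\ell^t(\f^t)}&\le\Theta^t,\label{eq:s2}\\
\E\sum_{\g}P(\g)/Z^t(\g)&\le1/\Theta^t.\label{eq:s3}
\end{align}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:step}.
\end{proof}

\begin{theorem}[Horizon-free regret]\label{thm:main}
Run SPARE with prior $\nu$ in any environment. There is a random variable $\Xi\ge0$, with $\E\Xi\le3$ and $\Pr\{\Xi>3x\}\le3e^{-x}$ for all $x>0$, such that for all $T$ and all $\pi$ simultaneously
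\[
R_T(\pi)+\eta\Psi_T\le12\,\Gamma\Big(2\ln\frac1{\nu(\pi)}+\Xi\Big).
\]
In particular, the uniform prior on a finite class $\Pi$ gives
\[
\E\sup_T\max_{\pi\in\Pi}R_T(\pi)\le12\,\Gamma\,(2\ln|\Pi|+3).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:step}, the following are nonnegative supermartingales starting at $1$:
\begin{gather*}
M^{(1)}_T=\sum_\pi\nu(\pi)\prod_{t\le T}Z^t(\pi^t)e^{\eta U^t(\pi^t)},\qquad
M^{(2)}_T=\prod_{t\le T}\frac{e^{-\eta U^t(\f^t)+\eta^2\ell^t(\f^t)}}{\Theta^t},\\
M^{(3)}_T=\sum_\pi\nu(\pi)\prod_{t\le T}\frac{\Theta^t}{Z^t(\pi^t)} .
\end{gather*}
Keeping only the term of $\pi$ in each sum gives
\[
M^{(1)}_TM^{(2)}_TM^{(3)}_T\ge\nu(\pi)^2\exp\big(\eta R_T(\pi)+\eta^2\Psi_T\big).
\]
Let $\Xi=\sum_{i=1}^3\ln\sup_{T\ge0}M^{(i)}_T$. By Ville's maximal inequality, each summand exceeds $x$ with probability at most $e^{-x}$. Taking logarithms proves the claim.
\end{proof}

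Theorem~\ref{thm:main} makes model selection immediate. Given finite classes $\Pi_1,\Pi_2,\dots$, give class $i$ total weight $1/(i(i+1))$. The expected regret against $\Pi_i$ is then $O(\Gamma\ln(2i|\Pi_i|))$ for all $i$ at once. Without spare budget, even the bounds of order $\sqrt{T\ln|\Pi_i|}$ cannot hold together \cite{marinov}.

\subsection{From Sublinear to Bounded Regret}
Now let $\Pi$ be any nonempty class of maps from side information to decisions. It may be uncountable.

\begin{definition}[Rental dimension]\label{def:dim}
Consider a rooted tree with all leaves at the same depth. Each internal node carries side information $z$ and a decision $\g$ that costs more than $B$ at the prices of $z$. The node has one outgoing edge for each site $n$ with $g_n\ge1$. A class $V$ \emph{shatters} the tree if, for every root-to-leaf path, some $\pi\in V$ satisfies $\pi_n(z)\ge g_n$ on each edge $(z,\g,n)$ of the path. Let $\dim_B(V)$ be the supremum of the depths of shattered trees, with $\dim_B(\emptyset)=-1$.
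\end{definition}

\begin{theorem}[Linear or bounded]\label{thm:dich}
(a) Suppose $\dim_B(\Pi)\ge T$. Every algorithm that spends at most $B$ per slot has $\E R_T(\pi)\ge T/N$ in some environment and for some $\pi\in\Pi$, even if it observes all utilities.\\
(b) Suppose $\dim_B(\Pi)\le d$ for an integer $d\ge1$. For every $b\in(0,B]$ there is a $b$-augmented algorithm such that, in every environment and for all $T$ and $\pi\in\Pi$,
\[
\E R_T(\pi)\le12\,\Gamma\,\big(5+2d+4d\ln(48\,\Gamma d)\big).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:dich}.
\end{proof}

Thus, if worst-case regret $o(T)$ is attainable with budget $B$, at any rate and even with full information, then bounded regret is attainable with a spare contract. The usual cover of $\Pi$ by experts would leave a factor $\ln T$. The term $\eta\Psi_T$ in Theorem~\ref{thm:main} is what removes it.

\subsection{Example: Stochastic Demand from a General Class}
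The Oracle policies of a smooth demand class usually have infinite rental dimension, because a tiny change in demand can reorder the sites. The spare contract then improves the exponent of the regret. Let $\M$ be a known class of functions from $\mathcal X$ to $[0,1]$, and consider linear utility with all $\mu_n\in\M$.

\begin{assumption}[Closure]\label{ass:closure}
The class $\M$ contains the constant $1$, and it contains $\frac14+\frac\mu2$ whenever it contains $\mu$.
\end{assumption}

\begin{theorem}[Improvement of the exponent]\label{thm:law}
Let Assumption~\ref{ass:closure} hold, and let $\beta\in[1/2,1)$ and $A>0$. Suppose that in the unit model with $N=2$ and $m=1$ there is, for each $T$, an algorithm without spare budget that has $\E R(T)\le AT^\beta$ on every instance with linear utility and means in $\M$. Then, for any number of sites, any menus and any $b\in(0,B]$, SPARE with a suitable prior satisfies
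\[
\E R(T)\le C\,\Gamma N\,T^{2-1/\beta}\ln^2(2NT)
\]
for all $T$, on every instance with linear utility and means in $\M$. The constant $C$ depends only on $A$ and $\beta$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:law}.
\end{proof}

For example, $\sqrt T$ becomes $\ln^2T$, and $T^{2/3}$ becomes $\tilde O(\sqrt T)$. The classical H\"older exponent $(\alpha+D)/(2\alpha+D)$ is mapped to $D/(\alpha+D)$, which Theorem~\ref{thm:lower} shows to be optimal.

\subsection{Complexity and Scalability}
For a finite class, a slot of SPARE takes time linear in $|\Pi|$ and polynomial in $N$ and $J$. Suppose that prices are fixed integers and that $\nu$ is uniform on all fixed feasible decisions. The weights then factor over sites, so dynamic programming over the budget computes the $p_{nj}$ with a number of operations polynomial in $N$, $J$ and $B$. In contrast, Theorems~\ref{thm:dich} and~\ref{thm:law} use infinitely many experts and are statements about attainable regret only.

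\section{Extension: A Polynomial-Time Solution for H\"older Demand}\label{sec:ext}
\subsection{Solution of the Per-Slot Subproblem}
Consider the utility \eqref{eq:utility} with $\mathcal X=[0,1]^D$. Divide the served demand into layers
\[
Y^t_{nj}=\min\{\lambda^t_n,c_n(j)\}-\min\{\lambda^t_n,c_n(j-1)\}\in[0,\tau_{nj}],\qquad\tau_{nj}=c_n(j)-c_n(j-1).
\]
Layer $j$ is observed whenever $f^t_n\ge j$. Let $y_{nj}(x)$ be its mean at context $x$.

\begin{assumption}[H\"older layers]\label{ass:holder}
There are $L>0$ and a known $\alpha\in(0,1]$ such that $|y_{nj}(x)-y_{nj}(x')|\le\tau_{nj}L\|x-x'\|^\alpha$ for all $n,j,x,x'$.
\end{assumption}

For linear utility this is the H\"older condition of \cite{chenxu}. In general it holds if each tail probability of the demand is H\"older in the context with constant $L$.

The algorithm SPARE-UCB knows $T$. It sets
\[
h=\big\lceil(kT/N)^{1/(\alpha+D)}\big\rceil,\qquad\zeta=\frac b{3B},\qquad\Lambda=\ln(2NJh^DT),
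\]
and divides $\mathcal X$ into $h^D$ equal hypercubes. In slot $t$, let $C_{nj}$ and $S_{nj}$ be the number and the sum of the earlier observations of layer $(n,j)$ in the hypercube containing $x^t_n$. Define
\[
\hat y_{nj}=\frac{S_{nj}+\tau_{nj}\Lambda/\zeta}{\max\{C_{nj},1\}},\qquad\hat u_n(j)=\Delta^t_n(j)\sum_{i\le j}\hat y_{ni}.
\]
The algorithm chooses one distribution of levels per site by solving
\begin{equation}\label{eq:lp}
\max\ \sum_n\E\,\hat u_n(f_n)\qquad\text{s.t.}\quad\sum_n\E\,w^t_n(f_n)\le B+b,
\end{equation}
and it samples by Lemma~\ref{lem:round}. Problem \eqref{eq:lp} is the linear relaxation of a multiple-choice knapsack problem and is solved greedily \cite{sinha}. The next lemma shows that the spare budget absorbs all relative errors of size $\zeta$.

\begin{lemma}[Relative errors are free]\label{lem:knap}
Let $\tilde u_n$ and $e_n\ge0$ be functions on the levels such that, for all $i<j$,
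\[
\frac{\tilde u_n(j)-\tilde u_n(i)}{1+\zeta}\le\hat u_n(j)-\hat u_n(i)\le(1+\zeta)\big(\tilde u_n(j)-\tilde u_n(i)\big)+e_n(j).
\]
If the marginals of $\f$ solve \eqref{eq:lp}, then every feasible $\g$ satisfies
\[
\sum_n\big(\tilde u_n(g_n)-\E\,\tilde u_n(f_n)\big)\le\sum_n\E\,e_n(f_n).
\]
\end{lemma}
\begin{proof}
By duality there is $\theta\ge0$ such that each $f_n$ almost surely maximizes $\hat u_n-\theta w^t_n$, and the constraint is tight if $\theta>0$. Hence $\tilde u_n(g_n)-\tilde u_n(f_n)$ is at most
\[
\begin{cases}(1+\zeta)\,\theta\,(w^t_n(g_n)-w^t_n(f_n)),&f_n\le g_n,\\
e_n(f_n)-\theta\,(w^t_n(f_n)-w^t_n(g_n))/(1+\zeta),&f_n>g_n.\end{cases}
\]
This proves the claim if $\theta=0$. Otherwise let $X=\sum_n\E(w^t_n(g_n)-w^t_n(f_n))_+\le B$. Tightness gives $\sum_n\E(w^t_n(f_n)-w^t_n(g_n))_+\ge X+b$. The terms containing $\theta$ therefore have expected sum at most
\[
\frac\theta{1+\zeta}\big((2\zeta+\zeta^2)X-b\big)\le\frac\theta{1+\zeta}(3\zeta B-b)=0.\qedhere
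\]
\end{proof}

\subsection{Performance Analysis with H\"older Demand}
\begin{theorem}[H\"older demand]\label{thm:holder}
Under Assumption~\ref{ass:holder}, SPARE-UCB is $b$-augmented, runs in polynomial time and satisfies
\[
\E R(T)\le C\,\Lambda\ln(eT)\cdot mT\Big(\frac N{kT}\Big)^{\frac\alpha{\alpha+D}},
\]
where $C$ depends only on $L$ and $D$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:holder}.
\end{proof}

The Oracle here solves its knapsack problem exactly. The scaled benchmark that \cite{chenxu} uses for approximate solvers is therefore not needed.

\section{Lower Bounds}\label{sec:lower}
\begin{theorem}[Optimality]\label{thm:lower}
Consider the unit model with $N\ge24m$.\\
(a) Let $1\le k\le m$ and $d\ge1$ be integers. There is a class $\Pi$ with $|\Pi|\le N^d$ such that the following holds for all large $T$. Every algorithm renting at most $m+k$ sites per slot has $\E R_T(\pi)\ge d\,\Gamma/256$ in some environment and for some $\pi\in\Pi$.\\
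(b) Let $k\in[0,m]$ be real. Suppose an algorithm makes at most $(m+k)T$ rentals in expectation on every instance. Then on some instance with linear utility that satisfies Assumption~\ref{ass:holder},
\[
\E R(T)\ge c\,mT\min\Big\{1,\ \Big(\frac N{mT}\Big)^{\frac\alpha{2\alpha+D}},\ \Big(\frac N{kT}\Big)^{\frac\alpha{\alpha+D}}\Big\}.
\]
(c) For $k=0$, an algorithm as in (b) has $\E R(T)\ge c\,mT^{(\alpha+D)/(2\alpha+D)}$ on some such instance, even if it observes all demands.\\
The constant $c>0$ depends only on $\alpha$, $L$ and $D$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

Part (a) matches Theorem~\ref{thm:main} up to a factor $\ln N$. Part (b) matches Theorem~\ref{thm:holder} up to logarithms, jointly in $N,m,k,T$, whenever $k\ge m(N/(mT))^{\alpha/(2\alpha+D)}$. For fixed $N$, $m$ and $k>0$, this condition holds at all large horizons. Part (c) shows that one spare contract then lowers the worst-case regret more than observing every site would.

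\section{Conclusion}\label{sec:concl}
We studied edge resource rental when the ASP has slightly more budget than its benchmark. For bounded, additive and monotone utilities, a spare contract gives bounded regret against every adversarially learnable policy class. For H\"older demand it lowers the optimal regret exponent to $D/(\alpha+D)$. The regret counts utility only, as in \cite{chenxu}, and the extra spending is accounted for separately through $b$. Our lower bounds are for unit prices, and a factor $\ln N$ remains open there for finite classes. It would also be useful to implement SPARE efficiently for large policy classes, and to treat sites with overlapping coverage, where utility is no longer additive.

\appendices
\section{Proof of Lemma \ref{lem:step}}\label{app:step}
We drop the index $t$. Sums without limits run over all pairs $(n,j)$ with $j\ge1$. Define
\[
Q=\sum a_{nj}(1-p_{nj}),\quad S=\sum a_{nj}p_{nj}(1-p_{nj}),\quad\bar s_n=\sum_ja_{nj}q_{nj},\quad\Theta=e^{2\eta Q}\prod_n(1-\bar s_n).
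\]
Note that $1-\bar s_n=\E e^{-\eta u_n(f_n)}\ge e^{-\eta}$, and that
\begin{equation}\label{eq:a}
e^{-\eta}\eta\,(u_n(j)-u_n(j-1))\le a_{nj}\le\eta\,(u_n(j)-u_n(j-1)).
\end{equation}

\emph{Proof of \eqref{eq:s1}.} The factor $Z_n(g_n)$ is nonincreasing in $f_n$. Its mean is $1-\sum_{j\le g_n}a_{nj}=e^{-\eta u_n(g_n)}$. Apply Lemma~\ref{lem:round}.

\emph{Proof of \eqref{eq:s2}.} Let $\ell_n=u_n(J)-u_n(f_n)$. By \eqref{eq:a},
\[
e^{\eta^2\ell_n}-1\le e^\eta\eta^2\ell_n\le e^{2\eta}\eta\sum_{j>f_n}a_{nj}.
\]
Since $q_{nj}\ge p_{nj}$ and $e^{3\eta}\le2$, it follows that
\[
\E\,e^{-\eta u_n(f_n)+\eta^2\ell_n}\le1-\bar s_n+e^{2\eta}\eta\sum_ja_{nj}(1-q_{nj})\le(1-\bar s_n)\exp\Big(2\eta\sum_ja_{nj}(1-p_{nj})\Big).
\]
The integrand is nonincreasing in $f_n$, so Lemma~\ref{lem:round} gives \eqref{eq:s2}.

\emph{Proof of \eqref{eq:s3}.} Fix $\g$ and a site $n$. Put
\[
X=1-Z_n(g_n)\in[0,\tfrac16],\qquad s_n=\E X=\sum_{j\le g_n}a_{nj}\le\eta,\qquad v_n=\sum_{j\le g_n}a_{nj}\frac{1-q_{nj}}{q_{nj}}.
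\]
The Cauchy--Schwarz inequality with weights $a_{nj}$ gives $\operatorname{Var}X\le\eta v_n$. From the identity
\[
\frac1{1-X}=\frac1{1-s_n}+\frac{X-s_n}{(1-s_n)^2}+\frac{(X-s_n)^2}{(1-s_n)^2(1-X)}
\]
and $(1-s_n)(1-X)\ge\frac12$, we get $\E[1/Z_n(g_n)]\le(1+2\eta v_n)/(1-s_n)$. Also $(s_n-\bar s_n)_+\le v_n$, so
\[
\frac{1-\bar s_n}{1-s_n}=1+\frac{s_n-\bar s_n}{1-s_n}\le\exp(s_n-\bar s_n+2\eta v_n).
\]
The factor $1/Z_n(g_n)$ is nondecreasing in $f_n$. Lemma~\ref{lem:round} and the identity $\sum a_{nj}(q_{nj}-p_{nj})=\gamma Q+\epsilon S$ now yield
\begin{equation}\label{eq:mid}
\Theta\,\E\frac1{Z(\g)}\le\exp\big(2\eta Q-\gamma Q-\epsilon S+G(\g)\big),
\end{equation}
where, with $I_{nj}=\one\{g_n\ge j\}$,
\[
G(\g)=\sum a_{nj}(I_{nj}-p_{nj})+4\eta\sum a_{nj}I_{nj}\frac{1-q_{nj}}{q_{nj}}.
\]

It remains to average over $\g\sim P$. Let
\[
G_+=\sum a_{nj}I_{nj}(1-p_{nj}),\qquad G_-=\sum a_{nj}(1-I_{nj})p_{nj}.
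\]
Both have $P$-mean $S$. Both lie in $[0,\eta m]$, because $\g$ rents at most $m$ sites and $\sum_np_{n1}\le m$. Since $4\eta\le q_{nj}$, we have $-G_-\le G\le2G_+\le1$. Therefore
\[
\E_PG^2\le\eta m\,\E_P(4G_++G_-)=5\eta mS.
\]
Moreover $\E_PG\le4\eta Q$, because $p_{nj}\le q_{nj}$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain $\E_Pe^G\le\exp(4\eta Q+5\eta mS)$. The $P$-average of \eqref{eq:mid} is thus at most $\exp((6\eta-\gamma)Q+(5\eta m-\epsilon)S)$. By \eqref{eq:par} this is at most $1$.\qed

\section{Proof of Theorem \ref{thm:dich}}\label{app:dich}
\emph{Part (a).} Walk down a shattered tree for $T$ steps, choosing each edge uniformly at random. If the edge chosen at node $(z,\g)$ is $n$, show $z$, set $u_n(j)=\one\{j\ge g_n\}$ and give the other sites zero utility. A feasible decision is below $\g$ at some site, so the algorithm earns nothing with probability at least $1/N$. For every path, some $\pi\in\Pi$ earns $1$ in every slot. Averaging over paths proves (a).

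\emph{Part (b).} Every $\pi\in\Pi$ is always feasible. Otherwise a single node $(z,\pi(z))$, repeated, would give shattered trees of every depth.

\emph{Step 1: a feasible decision for each subclass.} For nonempty $V\subseteq\Pi$, let $V_{z,n,j}=\{\pi\in V:\pi_n(z)\ge j\}$. Define the decision $\sigma_V(z)$ by taking at site $n$ the largest $j\ge0$ with $\dim_B(V_{z,n,j})=\dim_B(V)$. This decision is feasible. If it were not, we could attach shattered trees of depth $\dim_B(V)$ below the root $(z,\sigma_V(z))$ and obtain a deeper shattered tree. Put $\sigma_\emptyset=\boldsymbol0$.

\emph{Step 2: marks and experts.} After each slot the algorithm \emph{marks} at most one pair $(n,j)$ per site, independently across sites given its observations. It marks level $j\le f^t_n$ with probability $a_{nj}/q_{nj}$. Averaged over $\f^t$, the pair $(n,j)$ is marked with probability $a_{nj}$.

For each finite set $I$ of positive integers, define an expert as follows. It holds a class $V$, initially $\Pi$, and recommends $\sigma_V(z^t)$. It \emph{misses} a mark $(n,j)$ if $j$ exceeds its recommendation at site $n$ in that slot. It numbers its missed marks $1,2,\dots$ in order of slot and site. When a missed mark $(n,j)$ of slot $t$ has its number in $I$, the expert replaces $V$ by $V_{z^t,n,j}$ for later slots.

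We run SPARE on these experts with $\nu(I)\propto\prod_{i\in I}1/(i(i+1))$. The normalizing constant is at most $e$.

\emph{Step 3: an expert that tracks $\pi$.} Fix $\pi\in\Pi$ and build $I$ along the run. Whenever a slot has a missed mark $(n,j)$ with $j\le\pi_n(z^t)$, add the number of the first such mark to $I$. Each such \emph{correction} keeps $\pi$ in $V$ and lowers $\dim_B(V)$, so there are at most $d$ corrections. The resulting recommendation $\g^t$ is determined before $\f^t$ is drawn. Up to slot $T$, it agrees with that of the expert indexed by the final set $I$.

In slot $t$, let $H_n=\sum_{g^t_n<j\le\pi_n(z^t)}a_{nj}$ and $H=\sum_nH_n\le\eta m\le\frac1{12}$. Given $\f^t$, the probability that site $n$ has no mark in this range is nonincreasing in $f^t_n$, and its mean is $1-H_n$. By Lemma~\ref{lem:round} and \eqref{eq:a}, a correction has conditional probability at least
\[
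1-e^{-H}\ge He^{-H}\ge\frac\eta2\big(U^t(\pi(z^t))-U^t(\g^t)\big).
\]
Summing over slots gives
\begin{equation}\label{eq:track}
\E\sum_{t\le T}\big(U^t(\pi(z^t))-U^t(\g^t)\big)\le2d/\eta.
\end{equation}

\emph{Step 4: regret against that expert.} Let $R'=\sum_{t\le T}(U^t(\g^t)-U^t(\f^t))$, and let $K$ be the number of marks the expert misses up to slot $T$. By \eqref{eq:a},
\[
\E K\le\eta\,\E\sum_{t\le T}\ell^t(\g^t)=\eta\,(\E\Psi_T-\E R').
\]
Every element of $I$ is at most $K$, so $\ln(1/\nu(I))\le1+2d\ln(K+1)$. For $0<\xi\le1$ we have $\ln(K+1)\le\ln(1/\xi)+\xi K$. Take $\xi=\eta/(4d)$. Theorem~\ref{thm:main} holds for all experts simultaneously, so it applies to the random set $I$ and gives
\[
\E R'+\eta\,\E\Psi_T\le\frac{5+4d\ln(4d/\eta)}\eta+\E K.
\]
Substituting the bound on $\E K$ cancels $\E\Psi_T$ and leaves
\[
(1+\eta)\,\E R'\le\frac{5+4d\ln(4d/\eta)}\eta .
\]
Together with \eqref{eq:track} and $1/\eta=12\Gamma$, this proves (b).\qed

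\section{Proof of Theorem \ref{thm:law}}\label{app:law}
Let $0<\rho\le1/2$. Consider a complete binary tree whose internal nodes carry pairs $(x,s)\in\mathcal X\times[0,1]$ and have outgoing edges labeled $\sigma=\pm1$. A class $V\subseteq\M$ \emph{$\rho$-shatters} the tree if, for every path, some $\mu\in V$ satisfies
\[
\rho\le\sigma\,(\mu(x)-s)\le4\rho
\]
on each edge of the path. Let $d_\rho(V)$ be the supremum of the depths of such trees, with $d_\rho(\emptyset)=-1$. Put $\kappa=(2\beta-1)/(1-\beta)\ge0$.

\emph{Step 1: the hypothesis implies $d_\rho(\M)\le C_0\rho^{-\kappa}$.} Take a $\rho$-shattered tree of depth $d\ge1$ and a uniformly random path, with its function $\mu$. Let $\phi(v)=\frac12+(v-\frac12)/32$. Applying Assumption~\ref{ass:closure} five times shows that $\phi\circ\mu\in\M$.

Spend $r=\lfloor\rho^{-2}\rfloor$ slots at each node $(x,s)$ of the path, so that $T=rd$. Both sites have context $x$. Site 1 has delay reduction $1$ and Bernoulli demand with mean $\phi(\mu(x))$. Site 2 has delay reduction $\phi(s)$ and demand $1$. The two expected utilities differ by between $\rho/32$ and $\rho/8$, and the sign of the edge tells which is larger. Let $X_i$ be the fraction of slots at the $i$th node in which the algorithm rents the better site.

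Let $\mathbb P$ be the law of this experiment, including the path. Let $\mathbb Q$ be the law when the demand of site 1 has mean $\phi(s)$ instead. The Bernoulli divergence satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}(v,v')\le\frac{(v-v')^2}{v'(1-v')},
\end{equation}
so $\mathrm{KL}(\mathbb P\|\mathbb Q)\le T\rho^2/12\le d/12$. Under $\mathbb Q$, the $i$th sign is independent of everything seen or done at the first $i$ nodes. Thus $X_i\in[0,1]$ has conditional mean at most $\frac12$, and Hoeffding's lemma gives $\E_{\mathbb Q}\exp\sum_i(X_i-\frac12)\le e^{d/8}$. By the Donsker--Varadhan inequality,
\[
\E_{\mathbb P}\sum_i\big(X_i-\tfrac12\big)\le\frac d{12}+\frac d8<\frac d4 .
\]
The regret is therefore at least $\rho T/128$ for some path. Hence $T\le(128A/\rho)^{1/(1-\beta)}$, and $d\le2\rho^2T\le C_0\rho^{-\kappa}$ with $C_0$ depending only on $A$ and $\beta$.

\emph{Step 2: a predictor with few corrections.} Fix $l\ge1$, let $\delta=2^{-l}$, and define $\Phi(V)=\sum_{i=1}^ld_{2^{-i}}(V)$. At a context $x$, split a nonempty $V$ into bins $V_i=\{\mu\in V:\lfloor\mu(x)/\delta\rfloor=i\}$. Call bin $i$ \emph{full} if $\Phi(V_i)=\Phi(V)$. A full bin has the same dimension as $V$ at each of the $l$ scales.

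Two full bins $i<i'$ satisfy $i'-i\le2$. Suppose otherwise, and put
\[
s=(i+i'+1)\delta/2,\qquad v=(i'-i-1)\delta/2\in[\delta,\tfrac12].
\]
The values in the two bins lie on opposite sides of $s$, at distances in $[v,2v]$. Choose a dyadic $\rho$ with $\rho\le v<2\rho$. Joining their $\rho$-shattered trees below the root $(x,s)$ gives a tree of depth $d_\rho(V)+1$, which is impossible.

\emph{Step 3: experts.} An expert is given by $l$ and a finite set $I$ of triples $(t,n,i)$ with $0\le i\le2^l$ and distinct pairs $(t,n)$. It holds one class per site, initially $\M$. If $(t,n,i)\in I$, it predicts $i\delta$ for site $n$ in slot $t$ and restricts that site's class to bin $i$ at $x^t_n$. Otherwise it predicts $i\delta$ for the lowest full bin $i$, or $0$ if the class is empty or has no full bin. It recommends the best feasible decision for its predictions. We choose a prior with
\[
\nu(l,I)\ge\frac1{e\,l(l+1)}\prod_{(t,n,i)\in I}\frac1{t(t+1)N(2^l+1)},
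\]
which is possible because the right side sums to at most $1$.

Given the true means, put $(t,n,i)$ in $I$ whenever the bin $i$ containing $\mu_n$ is not full. Each such correction keeps $\mu_n$ in the class and lowers $\Phi$. Hence $|I|\le N\Phi(\M)\le NC_0l\delta^{-\kappa}$. By Step 2, all predictions are within $3\delta$ of the true means. The recommendation in slot $t$ is determined by the past and $z^t$, so its expected utility is within $6m\delta$ of the Oracle's. Theorem~\ref{thm:main} gives
\[
\E R(T)\le6mT\delta+O\big(\Gamma Nl\delta^{-\kappa}\ln(2NT/\delta)\big).
\]
Take the smallest $l\ge1$ with $\delta\le T^{-(1-\beta)/\beta}$. Then $\delta\ge1/(2T)$, and both $T\delta$ and $\delta^{-\kappa}$ are $O(T^{2-1/\beta})$. Since $m\le\Gamma$, the theorem follows.\qed

\section{Proof of Theorem \ref{thm:holder}}\label{app:holder}
The claims on cost and running time follow from \eqref{eq:lp} and Lemma~\ref{lem:round}. If $kT<N$, the trivial regret bound $mT$ suffices. Assume $kT\ge N$.

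Fix a hypercube and a layer of thickness $\tau>0$. Let $S$ be the sum of its observations so far, and $\Sigma$ the sum of their conditional means. By convexity of the exponential, $\exp((sS-(e^s-1)\Sigma)/\tau)$ is a supermartingale for $s=\pm\zeta$. We have $e^\zeta-1\le\zeta(1+\zeta)$ and $1-e^{-\zeta}\ge\zeta/(1+\zeta)$. Ville's inequality and a union bound show that, with probability at least $1-1/T$,
\begin{equation}\label{eq:conc}
\frac\Sigma{1+\zeta}\le S+\frac{\tau\Lambda}\zeta\le(1+\zeta)\Sigma+\frac{2\tau\Lambda}\zeta
\end{equation}
for all layers, hypercubes and times. Slots at whose start \eqref{eq:conc} fails contribute at most $N$ to the expected regret in total.

Consider a slot at whose start \eqref{eq:conc} holds. Let $\tilde y_{nj}=\Sigma/C_{nj}$ for the current hypercube, or $\tilde y_{nj}=y_{nj}(x^t_n)$ if $C_{nj}=0$. Then
\[
\frac{\tilde y_{nj}}{1+\zeta}\le\hat y_{nj}\le(1+\zeta)\tilde y_{nj}+e_{nj},\qquad e_{nj}=\frac{2\tau_{nj}\Lambda}{\zeta\max\{C_{nj},1\}}.
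\]
Put $\tilde u_n(j)=\Delta^t_n(j)\sum_{i\le j}\tilde y_{ni}$. For $i<j$, the increments of $\tilde u_n$ and $\hat u_n$ from $i$ to $j$ are the same linear combination of layers $1,\dots,j$, with coefficients in $[0,1]$. So Lemma~\ref{lem:knap} applies with $e_n(j)=\sum_{i\le j}e_{ni}$.

By Assumption~\ref{ass:holder} and $\sum_j\tau_{nj}\le1$, the value $\tilde u_n(j)$ is within $L(\sqrt D/h)^\alpha$ of the true expected utility, and it is exact at $j=0$. The Oracle rents at most $m$ sites, and the algorithm rents at most $2m$ in expectation. The expected regret in this slot is therefore at most
\[
3mL(\sqrt D/h)^\alpha+\E\sum_n\sum_{j\le f^t_n}e_{nj}.
\]
A counter increases whenever its term appears in this sum. Over all slots, the terms $1/\max\{C_{nj},1\}$ of one counter thus add up to at most $2+\ln T$. Using $1/\zeta=3m/k$, we conclude that
\[
\E R(T)\le3mTL(\sqrt D/h)^\alpha+\frac{6m}k\,\Lambda Nh^D(2+\ln T)+N.
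\]
Finally, $h$ lies between $(kT/N)^{1/(\alpha+D)}$ and twice that value, and the second term dominates the third.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In every construction the utility of a rented site equals its demand. We bound the average regret over a random instance.

\emph{Part (a).} We show $d$ contexts one after another and give zero demand afterwards. Each context has its own independent, uniformly random hidden choice among at most $N$ options. The class $\Pi$ has one policy for each vector of choices. It suffices to prove regret $N/(11k)$ per context in one construction and $m^2/(256k)$ in another.

For the first bound, $m-1$ fixed sites always have demand $1$. Among the other $K=N-m+1$ sites, one hidden site has demand $1$ and the rest have $0$. The context lasts $N$ slots. In a slot where the algorithm tries $s$ of these $K$ sites, its regret is at least $(s-k-1)_+$, plus $1$ if it misses the hidden site. With probability at least $\frac12$, the hidden site is not among the first $\lfloor K/2\rfloor$ distinct sites tried. On this event, either it is never found and the regret is at least $N$, or it is first found in some slot $r$ and the regret is at least
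\[
r-1+\big(K/2-r(k+1)\big)_+\ge\frac K{2(k+1)}-1.
\]
As $N\ge24m\ge24k$, the expected regret is at least $\frac12(\frac K{4k}-1)\ge N/(11k)$.

For the second bound, suppose first that $k>m/8$. Use four disjoint blocks of $m$ sites and a single slot, in which only a hidden block has demand $1$. The expected regret is at least $m-(m+k)/4\ge m/2\ge m^2/(16k)$.

If $k\le m/8$, use two blocks, and let $\delta=2k/m\le\frac14$. The context lasts $r=\lceil1/(32\delta^2)\rceil$ slots. In each slot exactly one block has demand $1$ at all its sites, and it is the hidden block with probability $\frac12+\delta$. One slot contributes at most $16\delta^2$ to the divergence between the two hypotheses. By Pinsker's inequality, their total variation distance is at most $\frac12$ before each decision. If the algorithm rents $s$ sites of the hidden block and $s'$ of the other, then $\E(s-s')\le m/2$. Its expected utility $\E[\frac12(s+s')+\delta(s-s')]$ is at most $(m+k+\delta m)/2$. The correct policy earns $m/2+\delta m$. The regret per context is at least $rk/2\ge m^2/(256k)$.

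\emph{Part (b).} Let
\[
H=\max\big\{1,(mT/N)^{1/(2\alpha+D)},(kT/N)^{1/(\alpha+D)}\big\},\qquad h=\lfloor H\rfloor,\qquad M=h^D\le T.
\]
Let $\delta=c_0h^{-\alpha}$ for a small constant $c_0\le\min\{L,\frac14\}$, and let $\mu_0=\min\{\frac14,\delta m/(16k)\}$. All sites share a context that cycles through the centers $x_1,\dots,x_M$ of the $h^D$ hypercubes. Each center appears at most $2T/M$ times.

Declare each pair $(n,i)$ \emph{good} independently with probability $\vartheta=m/(2N)$. Given these choices, demands are independent Bernoulli variables with means
\[
\mu_n(x)=\mu_0+\max_i\one\{(n,i)\text{ is good}\}\,\big(\delta-L\|x-x_i\|^\alpha\big)_+ .
\]
These functions satisfy Assumption~\ref{ass:holder}. At $x_i$ the mean is $\mu_0+\delta$ if $(n,i)$ is good and $\mu_0$ otherwise.

The number $X$ of good sites at a center is binomial with mean $m/2$. Hence
\[
\E\min\{m,X\}\ge\E X-\frac{\E X^2}{4m}\ge\frac{5m}{16},
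\]
and the Oracle earns at least $mT(\mu_0+5\delta/16)$ in expectation.

Let $C_{ni}$ count the rentals of site $n$ at $x_i$. Write $\E_1$ and $\E_0$ for expectation given that this pair is good or not good. By \eqref{eq:kl},
\[
\omega:=\mathrm{kl}(\mu_0,\mu_0+\delta)\le2\delta^2/\mu_0=\max\{8\delta^2,32\delta k/m\}.
\]
The chain rule and Pinsker's inequality give
\[
\E_1C_{ni}\le\E_0C_{ni}+\frac{2T}M\sqrt{\omega\,\E_0C_{ni}/2}.
\]
Also $\sum_{n,i}\E_0C_{ni}\le(m+k)T/(1-\vartheta)\le3mT$. By the Cauchy--Schwarz inequality, the expected number of good rentals is
\begin{equation}\label{eq:good}
\vartheta\sum_{n,i}\E_1C_{ni}\le mT\left(\frac{3m}{2N}+\sqrt{\frac{3\omega mT}{2NM}}\right).
\end{equation}
The first term in parentheses is at most $\frac1{16}$. Since $h\ge H/2$, so is the second when $c_0$ is small enough in terms of $\alpha$ and $D$. The algorithm thus earns at most $\mu_0(m+k)T+\delta mT/8$. As $\mu_0k\le\delta m/16$, its regret is at least $\delta mT/8\ge c_0mTH^{-\alpha}/8$.

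\emph{Part (c).} Use the same construction with $\mu_0=\frac14$ and $H=T^{1/(2\alpha+D)}$. When all demands are observed, the divergence for one pair is at most $2\omega T/M$. The square root in \eqref{eq:good} is then replaced by $\sqrt{\omega T/M}$, which is again at most $\frac1{16}$ for small $c_0$. The regret is at least $\delta mT/8$, as before.\qed

\end{document}
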